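\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{assumptionA}{A\!\!}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rate}{\mathcal E}
\allowdisplaybreaks

\begin{document}

\title{\bf On the Price of Consensus in\\ Decentralized Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Adaptive gradient methods can fail in decentralized training when each node scales its steps by its own second-moment estimate. A standard remedy is consensus on the adaptive learning rates. We ask how much of this consensus is needed, and whether a better local rule could do without it. We consider all unprojected methods whose nonnegative coordinate-wise learning rates are computed from a node's own squared gradients and from $b$ shared bits. Averaging the parameters is free. For smooth convex problems in dimension $d$, with coordinate scales that sum to at most one, heterogeneity $\zeta$, $N\ge2$ nodes and $T\ge N$ iterations, we prove that the minimax error is
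\[
\Theta\left(\frac1{\sqrt{NT}}+\min\left\{\zeta,\sqrt{\frac{d}{(b+1)NT}}\right\}\right).
\]
Here every node is told every scale up to a fixed factor, which may be as small as $1.01$. Hence, without consensus, no rule improves on the better of naive local scaling and non-adaptive SGD. On heterogeneous data, $\Theta(d)$ bits are necessary and sufficient for the dimension-free rate, and shared block-wise learning rates are an optimal use of any smaller budget. For nonconvex problems with no information on the individual scales, we prove dimension-free rates for an undelayed decentralized AMSGrad and for a method that sends $O(d\log d)$ learning-rate bits per link during the entire run.
\end{abstract}

\section{Introduction}

In decentralized training, each node takes gradient steps on its own data and averages its parameters with those of its neighbors~\citep{lian2017}. It is tempting to take these steps with AdaGrad~\citep{duchi2011}, Adam~\citep{kingma2015} or AMSGrad~\citep{reddi2018}. These methods give each coordinate a learning rate suited to its scale, which can save a factor of the dimension $d$ in the number of iterations.

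\citet{chen2021} showed that one such combination, DADAM~\citep{nazari2019}, can converge to a non-stationary point, because nodes with different data settle on different learning rates. They repaired it by running consensus on the second-moment estimates, which takes $d$ additional numbers per link in every iteration. Their counterexample concerns one rule for choosing learning rates, and many others are available. A node could weaken its adaptivity, let its rates approach a common schedule as in AdaBound~\citep{luo2019}, round them to a shared random grid, or renormalize its accumulated steps. This leaves a basic question:
\begin{quote}
\emph{Can some local rule keep the benefit of adaptivity without consensus on the learning rates? If not, how many bits of consensus does that benefit cost?}
\end{quote}
We answer both parts for rules based on squared gradients. Our \textbf{contributions} are the following.
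\begin{itemize}
\item We prove a lower bound for every such rule that uses $b$ shared bits (Theorem~\ref{thm:lower}). It allows arbitrary schedules, momentum, dependence across coordinates, shared randomness and exact averaging of the parameters. It holds for both the function value and the gradient norm. For $b=0$ and heterogeneous data, the entire factor $d$ is lost.
\item We match the bound on the function value up to a constant, simultaneously in the dimension, the number of nodes, the horizon, the heterogeneity and the number of bits (Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}). Two bits per block of coordinates suffice.
\item We give a general condition for dimension-free convergence on nonconvex problems (Theorem~\ref{thm:nonconvex}). It applies to an undelayed decentralized AMSGrad, which therefore beats every local rule by a factor of order $d$. It also applies to a method whose total learning-rate traffic is bounded independently of $T$.
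\end{itemize}
Section~\ref{sec:prelim} reviews earlier work and defines the problems and methods. Section~\ref{sec:main} presents the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\vspace{0.1in}
\noindent\textbf{Notations}: The subscripts $t,i,j$ refer to an iteration, a node and a coordinate. A bar denotes an average over nodes, as in $\bar x_t=\frac1N\sum_i x_{t,i}$. Products $\odot$, quotients, powers, maxima, absolute values and inequalities of vectors are entry-wise. For a positive vector $r$, we set $\|x\|_r^2=\sum_jr_jx_j^2$. We write $\E_t$ for the expectation given everything before the gradients of iteration $t$ are drawn. The positive constants $c,C$ may change from line to line and depend at most on the number $\kappa$ in A\ref{a:scales}.

\section{Decentralized Adaptive Training with Limited Consensus}\label{sec:prelim}

\subsection{Related Work}

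\textbf{Local adaptive learning rates.}\ The closest works are \citet{chen2021} and \citet{wang2021}. The latter show that local preconditioners bias federated averaging, extending the analysis of unequal cumulative step sizes by \citet{wang2020}. They propose a local renormalization, observe that it may undo the preconditioning, and add a correction at the server. Theorem~\ref{thm:lower} shows that, in the worst case, every local correction of this kind has that defect. Counterexamples for other particular rules appear in \citet{chen2020} and \citet{huang2024}. More recent methods synchronize the second moments infrequently~\citep{iacob2025} or keep them local~\citep{liu2026}. We know of no earlier lower bound for all local second-moment rules, or for the number of bits spent on agreeing on learning rates.

\vspace{0.1in}
\noindent\textbf{The benefit of adaptivity.}\ \citet{levy2019} characterize convex geometries in which diagonal rescaling is optimal and Euclidean methods are not. \citet{jiang2024} separate AdaGrad from constant-step SGD by a factor $d$ on nonconvex problems. They measure gradients in the $\ell_1$ norm and use coordinate-wise assumptions in the style of \citet{bernstein2018}, as we do. These separations concern one machine, and the slower method ignores the coordinate scales. In our lower bound every node knows the scales almost exactly and is free to use them. The loss comes from the need to agree.

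\subsection{Decentralized Optimization with Coordinate Scales}

The $N$ nodes start at $x_{1,i}=0$ and minimize
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d .
\]
Write $f^*=\inf f$. In iteration $t$, node $i$ receives a stochastic gradient $g_{t,i}$ of $f_i$ at $x_{t,i}$. The geometry is described by an unknown \emph{scale vector} $G\in(0,\infty)^d$ with $\|G\|_1\le1$. The dual norm of $\|\cdot\|_G$ is $\|y\|_*=(\sum_jy_j^2/G_j)^{1/2}$. Note that $\|x\|_G\le\|x\|_\infty$ and $\|y\|_1\le\|y\|_*$.

\begin{assumptionA}\label{a:smooth}
We have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le\|x-y\|_G$ for all $i,x,y$, and $f(0)-f^*\le1$.
\end{assumptionA}
\begin{assumptionA}\label{a:oracle}
Given the past, $g_{t,1},\dots,g_{t,N}$ are independent and $\E_t[g_{t,i}]=\nabla f_i(x_{t,i})$. Moreover, $|g_{t,i}|\le G$ and $|\nabla f_i(x)|\le G$ for all $t,i,x$.
\end{assumptionA}
\begin{assumptionA}\label{a:W}
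The mixing matrix $W$ is symmetric, doubly stochastic and supported on the communication graph, and $\lambda:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.
\end{assumptionA}
\noindent These are coordinate-wise versions of the assumptions of \citet{chen2021}, and they suffice for Theorem~\ref{thm:nonconvex}. For the minimax rate we add two more, with parameters $\zeta\in[0,1]$ and $\kappa>1$.
\begin{assumptionA}\label{a:convex}
Each $f_i$ is convex, $f$ has a minimizer $x^*\in[-1,1]^d$, and $\|\nabla f_i(x)-\nabla f(x)\|_*\le\zeta$ for all $i,x$.
\end{assumptionA}
\begin{assumptionA}\label{a:scales}
Before training, node $i$ is given a vector $s_i$ with $G/\kappa\le s_i\le G$.
\end{assumptionA}
\noindent Let $\mathcal P$ be the class of problems satisfying A\ref{a:smooth}, A\ref{a:oracle}, A\ref{a:convex} and A\ref{a:scales}. Assumption A\ref{a:scales} removes the difficulty of estimating the scales and leaves only that of agreeing on them. On our hard instances $|g_{t,i}|=s_i$ for all $t$, so a node can read $s_i$ from its first gradient.

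\subsection{Methods with $b$ Bits of Consensus}

DADAM, in the form studied by \citet{chen2021}, is the iteration
\begin{equation}\label{eq:template}
m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i},\qquad
x_{t+1,i}=\sum_{l=1}^NW_{il}x_{t,l}-\alpha\frac{m_{t,i}}{r_{t,i}},
\end{equation}
with $m_{0,i}=0$, $\beta_1\in[0,1)$, and a denominator $r_{t,i}>0$ computed from $g_{1,i}^2,\dots,g_{t,i}^2$. Unrolling~\eqref{eq:template} expresses every iterate as minus a weighted sum of gradients. The weights are nonnegative, and those on the gradients of node $i$ depend only on its own squared gradients. We keep only this property and add $b$ shared bits.

\begin{definition}\label{def:method}
A \emph{$b$-bit method} knows $d,N,T,\zeta,\kappa$ and has a shared random seed $\omega$. Its query points $x_{t,i}$ are arbitrary functions of $\omega$, of $s_1,\dots,s_N$, and of all earlier gradients at all nodes. Its \emph{transcript} $\pi\in\{0,1\}^b$ is an arbitrary function of $\omega$, of $s_1,\dots,s_N$, and of all gradients in the run. Its output is
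\begin{equation}\label{eq:output}
\hat x=-\frac1N\sum_{i=1}^N\sum_{t=1}^Tc_{t,i}\odot g_{t,i},\qquad
c_{t,i}=\mathcal C_{t,i}\big(s_i,g_{1,i}^2,\dots,g_{T,i}^2,\pi,\omega\big)\in[0,\infty)^d,
\end{equation}
for arbitrary functions $\mathcal C_{t,i}$. All functions are measurable. A \emph{local rule} is a $0$-bit method.
\end{definition}

Local rules include~\eqref{eq:template} with the denominators of SGD, AdaGrad, Adam, AMSGrad or AdaBound, under any schedules. One may add gradient clipping, decoupled weight decay, local steps and time-varying mixing matrices. The output may be an iterate of any node, an average of iterates, or a randomly chosen iterate. If the nodes exchange messages to coordinate their learning rates, $\pi$ is the record of those messages. Selecting the output iterate after seeing the data costs $\lceil\log_2(N(T+1))\rceil$ bits.

The definition excludes projections, matrix preconditioners, data-dependent mixing weights, and learning rates that depend on gradient signs other than through $\pi$. It also excludes second moments computed from an averaged gradient, as in server-side Adam~\citep{reddi2021}, where the learning rates are common by construction. Our lower bound is thus about coordinating locally computed learning rates. It does not bound the total communication of arbitrary algorithms.

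\section{On the Price of Consensus on Adaptive Learning Rates}\label{sec:main}

We first explain the obstacle that local rules face. We then determine the minimax rate, and finally turn to nonconvex problems.

\subsection{Difficulties of Agreeing Without Communication}

Suppose that two nodes have opposite mean gradients in some coordinate. Their contributions cancel only if their learning rates, summed over time, agree. A node that observes the scale $\sigma$ cannot tell whether the other observes a slightly larger or a slightly smaller one. Its summed rate must therefore be almost the same at nearby scales. Passing from scale $1/d$ to scale $1$ in small steps suggests that the summed rate cannot adapt to the scale at all. Such chains of indistinguishable situations are familiar from the study of common knowledge~\citep{rubinstein1989}.

Three issues separate this idea from a proof. Small discrepancies could accumulate over the roughly $\log d$ steps of the chain. A rule may inspect all coordinates together and treat equal scales differently. Finally, the $b$ bits may be spent on exactly the coordinates where the nodes disagree.

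\subsection{The Minimax Rate}

Define
\begin{equation}\label{eq:rate}
\rate=\frac1{\sqrt{NT}}+\min\left\{\zeta,\sqrt{\frac d{(b+1)NT}}\right\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $d,T\ge1$ and $b\ge0$. For every $b$-bit method there is a problem in $\mathcal P$, with $|g_{t,i}|=s_i$ for all $t,i$, on which, with probability at least $1/4$,
\[
f(\hat x)-f^*\ge c\,\rate\qquad\text{and}\qquad\|\nabla f(\hat x)\|_1\ge c\,\rate .
\]
\end{theorem}

Taking a uniformly random iterate as the output gives $\frac1T\sum_t\E\|\nabla f(\bar x_t)\|_1^2\ge c\,\rate^2$, a bound on the time-averaged criterion used in nonconvex analyses. The constant obtained in the proof is very small, and we have not optimized it.

The two branches of the minimum in~\eqref{eq:rate} correspond to the two options of Algorithm~\ref{alg:block}. Option~L scales locally, as DADAM does, and accepts the resulting bias. Option~B shares one learning rate per block of coordinates, a structure used by \citet{zhang2024} to save memory. With one block it is non-adaptive decentralized SGD.

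\begin{algorithm}[H]
\caption{Decentralized SGD with local or block-wise scaling}\label{alg:block}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step size $\alpha$, mixing matrix $W$, and one of the following options
\STATE {\bfseries Option L:} node $i$ sets $r_i=s_i$
\STATE {\bfseries Option B:} fix a partition of the coordinates into $k\le d$ nonempty blocks $J$ of size at most $\lceil d/k\rceil$. Node $1$ broadcasts $n_J=\lceil k\sum_{j\in J}s_{1,j}\rceil$, and every node sets $r_{i,j}=n_J/k$ for $j\in J$
\FOR{$t=1,\dots,T$ and all nodes $i$ in parallel}
\STATE $x_{t+1,i}=\sum_lW_{il}\,(x_{t,l}-\alpha\,g_{t,l}/r_l)$
\ENDFOR
\STATE {\bfseries Output:} $\hat x=\frac1T\sum_{t=1}^T\bar x_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume A\ref{a:smooth}--A\ref{a:scales}. Let $0<\alpha\le1/(6\kappa)$ and $\Xi=\alpha\kappa\lambda/(1-\lambda)$. Option~L is a $0$-bit method and satisfies
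\[
\E f(\hat x)-f^*\le C\left(\frac1{\alpha T}+\frac\alpha N+\alpha T(\zeta+\Xi)^2+\Xi^2\right).
\]
Option~B is a $2(k-1)$-bit method and satisfies
\[
\E f(\hat x)-f^*\le C\left(\frac d{k\alpha T}+\frac\alpha N+\Xi^2\right).
\]
\end{theorem}

For example, Option~B with $\alpha=\sqrt{dN/(kT)}$ has error $O(\sqrt{d/(kNT)})$ on any connected graph once $T\ge CdN^3/(k(1-\lambda)^4)$. With exact averaging, and with acceleration in Option~B, the condition $T\ge N$ is enough.

\begin{corollary}\label{cor:minimax}
For all $T\ge N\ge2$, $d\ge1$, $b\ge0$ and $\zeta\in[0,1]$,
\[
c\,\rate\ \le\ \inf_{b\text{-bit methods}}\ \sup_{\mathcal P}\ \E[f(\hat x)-f^*]\ \le\ C\,\rate .
\]
\end{corollary}

At $b=0$, no interpolation between local scaling and a non-adaptive method gains more than a constant over the better of the two. For target accuracies $\delta$ well above $\zeta$, consensus is unnecessary. For $\delta$ well below $\zeta$, the required number of gradients is of order $(1+d/(b+1))/\delta^2$. Doubling the number of bits therefore halves this cost, up to constants, until $b$ reaches order $d$.

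\vspace{0.1in}
\noindent\textbf{Proof Sketch of Theorem~\ref{thm:lower}:} The full argument is in Appendix~\ref{app:lower}.

\vspace{0.05in}
\textsl{Step 1: Interleaving the scales.} We split the coordinates at random into blocks $B_0,\dots,B_K$, with sizes decreasing geometrically from order $d$ to order $b+1$. Smaller blocks have larger scales. One half of the nodes sees only the unions $B_0\cup B_1,B_2\cup B_3,\dots$, and the other half sees only $B_0,B_1\cup B_2,\dots$. On each inner block the two halves receive opposite linear terms.

\vspace{0.05in}
\textsl{Step 2: Comparing quantiles.} A node cannot distinguish the two blocks within a union, so its summed learning rates have nearly the same distribution on both. We follow a quantile of these rates along the chain. If it drops at some block, the linear terms fail to cancel there and push the output uphill. If it never drops, the rates on $B_K$ are as large as those on $B_0$, and noise pushes the output uphill.

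\vspace{0.05in}
\textsl{Step 3: Cancelling the progress.} The objective is arranged so that this increase cancels the descent made on $B_0$. A related use of noise to sustain a long descent appears in \citet{drori2020}. For a fixed transcript, the argument fails with probability exponentially small in $|B_K|$. A union bound then covers all $2^b$ transcripts.

\subsection{Application to Decentralized AMSGrad on Nonconvex Problems}

We now drop A\ref{a:convex} and A\ref{a:scales}. The next theorem gives a dimension-free rate whenever the denominators dominate the local gradients and follow a common nondecreasing sequence. Let $\Gamma=\frac1{1-\lambda}+\frac1{1-\beta_1}$.

\begin{theorem}\label{thm:nonconvex}
Assume A\ref{a:smooth}--A\ref{a:W} and run~\eqref{eq:template}. Suppose that there are vectors $0<\hat r_0\le\hat r_1\le\cdots$, with $r_{t,i}$ and $\hat r_t$ determined by the first $t$ iterations, and constants $M\ge1$, $\tau\ge0$, such that almost surely
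\begin{enumerate}
\item[(i)] $|g_{p,i}|\le Mr_{t,i}$ for all $p\le t$, and $|\bar g_t|\le M\hat r_t$;
\item[(ii)] $\|\hat r_T\|_1\le2$ and $\sum_{t=1}^T\frac1N\sum_i\|r_{t,i}-\hat r_t\|_1\le\tau$.
\end{enumerate}
Then, for $\alpha=1/(M\sqrt{\Gamma T})$ and an absolute constant $C$,
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|_1^2\le C\left(M\sqrt{\frac\Gamma T}+\frac{M^2(\Gamma+\tau)}T\right).
\end{equation}
\end{theorem}

We apply this to decentralized AMSGrad without the one-step delay in its learning rates, an option described by \citet{chen2021}. Starting from $v_{0,i}=0$ and $u_{0,i}=\hat v_{0,i}=\epsilon\mathbf 1$, it uses $r_{t,i}=\sqrt{u_{t,i}}$, where
\begin{equation}\label{eq:ams}
\begin{gathered}
v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2,\qquad\hat v_{t,i}=\max(\hat v_{t-1,i},v_{t,i}),\\
u_{t,i}=\sum_lW_{il}\,(u_{t-1,l}+\hat v_{t,l}-\hat v_{t-1,l}).
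\end{gathered}
\end{equation}

\begin{corollary}\label{cor:ams}
Assume A\ref{a:smooth}--A\ref{a:W}, $W\succeq0$, $\beta_2\in[0,1)$ and $0<\epsilon\le d^{-2}$. Then Theorem~\ref{thm:nonconvex} applies to~\eqref{eq:ams} with $M=\sqrt{N/(1-\beta_2)}$ and $\tau=4\sqrt N/(1-\lambda)$.
\end{corollary}

The condition $W\succeq0$ can be ensured by using $(I+W)/2$. Unlike the bound of \citet{chen2021}, this bound contains neither $d$ nor a negative power of $\epsilon$. On the other hand, it does not give a linear speedup in $N$.

Fix the network, $\kappa$, $\zeta>0$ and a sufficiently small target for $\E\|\nabla f(\hat x)\|_1^2$. On $\mathcal P$, decentralized AMSGrad reaches the target in a number of iterations independent of $d$. By Theorem~\ref{thm:lower}, every local rule needs $\Omega(d)$ iterations in the worst case.

\subsection{Application to Consensus by Counters}

The update~\eqref{eq:ams} sends $dT$ real numbers over each link. Algorithm~\ref{alg:counter} instead keeps a rounded running maximum and reports only its changes. Tracking a maximum is among the possibilities mentioned by \citet{chen2021}, and \citet{kuruzov2024} use min-consensus on scalar step sizes. Reporting only threshold crossings is standard in distributed monitoring~\citep{cormode2008}.

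\begin{algorithm}[H]
\caption{Decentralized adaptive method with counters}\label{alg:counter}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\alpha$, $\beta_1$, $W$, counters $n_{0,i}=\mathbf 1\in\mathbb N^d$
\FOR{$t=1,\dots,T$ and all nodes $i$ in parallel}
\STATE let $n_{t,i}$ be the maximum of $\lceil d\,|g_{t,i}|\rceil$, $n_{t-1,i}$, and $n_{t-1,l}$ over all neighbors $l$
\STATE for each unit increase of a counter, send its index to the neighbors
\STATE perform~\eqref{eq:template} with $r_{t,i}=n_{t,i}/d$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:counter}
Assume A\ref{a:smooth}--A\ref{a:W}. Theorem~\ref{thm:nonconvex} applies to Algorithm~\ref{alg:counter} with $M=1$ and $\tau$ equal to the diameter of the graph. During the entire run, each node sends each neighbor at most $d$ counter messages, of $\lceil\log_2d\rceil$ bits each.
\end{corollary}

This count is the payload of the messages. A transcript in the sense of Definition~\ref{def:method} would also record their senders and times, for $O(Nd\log(dNT))$ bits in all. Theorem~\ref{thm:lower} shows that $\Omega(d)$ bits are necessary for any dimension-free rate on a fixed network.

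\section{Conclusion}\label{sec:conclusion}

For learning rates built from local second moments, consensus is necessary to retain the benefit of adaptivity on heterogeneous data. On smooth convex problems we determined its price up to a constant: $b$ bits recover a factor of order $\min\{b+1,d\}$ in the number of gradients, and block-wise learning rates attain this. On nonconvex problems over a fixed network, a number of bits nearly linear in $d$ gives a dimension-free rate. We have not determined the exact nonconvex trade-off, nor what changes when projections or sign-dependent local rules are allowed.

\clearpage
\appendix
\noindent\textbf{\LARGE Appendix}\\

Appendix~\ref{app:lemmas} collects three standard tools. Appendix~\ref{app:lower} proves the lower bound. Appendices~\ref{app:upper} and~\ref{app:nonconvex} prove the convex and nonconvex upper bounds, together with their corollaries.

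\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

The hard instances use the smoothed hinge
\[
\phi(y)=\begin{cases}0,&y\le-1,\\(y+1)^2/4,&-1\le y\le1,\\y,&y\ge1.\end{cases}
\]
It is convex and satisfies $\phi(y)\ge\max(y,0)$, $0\le\phi'\le1$, $\phi'(y)+\phi'(-y)=1$, and $\phi''\le1/2$ away from $\pm1$. For $y\ge0$ we have $\phi(y)\ge1/4$ and $\phi'(y)\ge1/2$.

They also use the following oracle. Let $U_{t,i,j}$ be independent and uniform on $[-1,1]$, and put
\begin{equation}\label{eq:oracle}
g_{t,i,j}=\begin{cases}+s_{i,j},&s_{i,j}U_{t,i,j}\le\partial_jf_i(x_{t,i}),\\-s_{i,j},&\text{otherwise.}\end{cases}
\end{equation}
If $|\nabla f_i|\le s_i\le G$, this oracle satisfies A\ref{a:oracle}, and $|g_{t,i}|=s_i$.

\begin{lemma}\label{lem:anti}
Let $X$ be a finite linear combination of independent $\pm1$ variables with means in $[-\frac12,\frac12]$. Then $\Prob\big(X\ge\E X+\frac1{10}\sqrt{\operatorname{Var}X}\big)\ge\frac1{30}$.
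\end{lemma}

\noindent\textbf{Proof:} The case of zero variance is trivial. Otherwise let $Y=(X-\E X)/\sqrt{\operatorname{Var}X}$. A sign with mean $\mu$ has variance $1-\mu^2$ and fourth central moment $(1-\mu^2)(1+3\mu^2)$, which is at most $3(1-\mu^2)^2$ for $|\mu|\le\frac12$. By independence, $\E Y^4\le3$. H\"older's inequality gives $1\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$, so $\E|Y|\ge1/\sqrt3$. By Cauchy--Schwarz,
\[
\frac1{2\sqrt3}\le\E\max(Y,0)\le\frac1{10}+\sqrt{\Prob(Y\ge1/10)} .
\]
Finally, $(\frac1{2\sqrt3}-\frac1{10})^2>\frac1{30}$. \hfill$\square$

\begin{lemma}\label{lem:twopoint}
The conclusion of Theorem~\ref{thm:lower} holds with $1/\sqrt{NT}$ in place of $\rate$.
\end{lemma}

\noindent\textbf{Proof:} We use Le Cam's two-point argument. Let $s_i=G=(\frac12,\frac1{2d},\dots,\frac1{2d})$ and $\mu=1/(4\sqrt{NT})$. Consider the two problems in which all nodes hold $\mu\phi(x_1)$ or all hold $\mu\phi(-x_1)$, where $x_1$ is the first coordinate, with the oracle~\eqref{eq:oracle}. Both belong to $\mathcal P$.

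At any query point, the two oracles differ only in the first coordinate. Their probabilities of a positive sign lie in $[\frac14,\frac34]$ and differ by $\mu$, so the Kullback--Leibler divergence of one answer is at most $16\mu^2/3$. By the chain rule, the divergence between the laws $\Prob_+,\Prob_-$ of the two runs is at most $1/3$. Pinsker's inequality gives $\Prob_+(\hat x_1\ge0)+\Prob_-(\hat x_1<0)\ge1/2$. Hence, on one of the problems, the argument of $\phi$ is nonnegative with probability at least $1/4$. On that event $f(\hat x)-f^*\ge\mu/4$ and $\|\nabla f(\hat x)\|_1\ge\mu/2$. \hfill$\square$

\begin{lemma}\label{lem:consensus}
Assume A\ref{a:W}. If $x_{t+1,i}=\sum_lW_{il}x_{t,l}-q_{t,i}$ and $\|q_{t,i}\|_\infty\le Q$, then
\[
\Big(\frac1N\sum_i\|x_{t,i}-\bar x_t\|_G^2\Big)^{1/2}\le\frac Q{1-\lambda}.
\]
If instead $x_{t+1,i}=\sum_lW_{il}(x_{t,l}-q_{t,l})$, the bound is $\lambda Q/(1-\lambda)$.
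\end{lemma}

\noindent\textbf{Proof:} Fix a coordinate, and let $e_t$ be its root mean square deviation from the average over nodes. Then $e_1=0$. In the two cases, $e_{t+1}\le\lambda e_t+Q$ and $e_{t+1}\le\lambda(e_t+Q)$, respectively. Solve the recursion, square, and sum over coordinates with weights $G_j$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following inequality of \citet[Theorems 1 and 4]{hoeffding1963}. The average of $n$ variables in $\{0,1\}$, which are either independent or sampled without replacement from a fixed population, falls below its mean by at least $\gamma$ with probability at most $e^{-2n\gamma^2}$.

\vspace{0.1in}
\noindent\textbf{Parameters.} Set
\[
\rho=\kappa^{1/6},\qquad Z=\frac2{1-\rho^{-1}},\qquad\ell=\lceil C_0(b+1)\rceil,
\]
where $C_0\ge1$ depends only on $\kappa$ and is chosen after~\eqref{eq:failure}. If $\zeta<1/\sqrt{NT}$ or $d<2(1+\kappa)\ell$, then $\rate\le C/\sqrt{NT}$ and Lemma~\ref{lem:twopoint} proves the theorem. Assume from now on that neither inequality holds.

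Let $K$ be the largest odd integer with $\sum_{k=0}^K\lceil\ell\rho^{5k}\rceil\le d$. Then $K\ge1$. For $0\le k\le K$, define
\[
\ell_k=\ell\rho^{5(K-k)},\qquad d_k=\lceil\ell_k\rceil,\qquad\gamma_k=\frac{\rho^{-\min(k,K-k)}}Z,\qquad\sigma_k=\frac{\gamma_k}{4\ell_k},
\]
and let $\sigma_{-1}=\sigma_0$. Since $d_k\le2\ell_k$, and $\sigma_k/\sigma_{k-1}\in[\rho^4,\rho^6]$ for $k\ge1$, we have
\begin{equation}\label{eq:basic}
\sum_{k=0}^K\gamma_k\le1,\qquad\sum_{k=0}^Kd_k\sigma_k\le\frac12,\qquad\sigma_{k-1}\le\sigma_k\le\kappa\sigma_{k-1}.
\end{equation}
Maximality of $K$ gives $d\le2\rho^{10}\ell_0/(1-\rho^{-5})$, so $\ell_0\ge cd$. Consequently
\begin{equation}\label{eq:delta}
\delta:=\min\left\{\zeta,\sqrt{\frac{\ell_0}{\ell NT}}\right\}\qquad\text{satisfies}\qquad\frac1{\sqrt{NT}}\le\delta\le1\quad\text{and}\quad\delta\ge c\,\rate .
\end{equation}
Let $\nu=1/(960(100\kappa)^2Z^5)$, and define
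\[
\mu_0=\frac{\nu\delta}{\ell_0},\qquad
\mu_K=\frac{\sigma_{K-1}}{25\sqrt{NT}},\qquad
a_k=\frac{\delta\sigma_{k-1}}4,\quad\mu_k=\frac{a_k\gamma_k}4\quad(0<k<K).
\]
These numbers have two properties:
\begin{align}
&\mu_k\le\delta\sigma_{k-1}/4\quad(0\le k\le K),\qquad\mu_0d_0\le\delta,\label{eq:small}\\
&\frac{\mu_k^2\gamma_kd_k}{960\,\delta}\ge\mu_0\quad(1\le k\le K).\label{eq:large}
\end{align}
Property~\eqref{eq:small} follows from the definitions, from~\eqref{eq:delta}, and from $\nu\le1/(16Z)$. To prove~\eqref{eq:large} for $k<K$, use $\mu_k\ge\delta\gamma_k^2/(64\kappa\ell_k)$, $\gamma_k\ge\rho^{-k}/Z$ and $\ell_k=\ell_0\rho^{-5k}$. They give
\[
\mu_k^2\gamma_kd_k\ge\frac{\delta^2\gamma_k^5}{(64\kappa)^2\ell_k}\ge\frac{\delta^2}{(64\kappa)^2Z^5\ell_0}.
\]
For $k=K$, use $\mu_K\ge1/(100\kappa Z\ell\sqrt{NT})$, $\gamma_K=1/Z$, $d_K=\ell$ and~\eqref{eq:delta}. They give
\[
\mu_K^2\gamma_Kd_K\ge\frac1{(100\kappa)^2Z^3\ell NT}\ge\frac{\delta^2}{(100\kappa)^2Z^3\ell_0}.
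\]
Both right-hand sides are at least $960\,\delta\mu_0$.

\vspace{0.1in}
\noindent\textbf{The random instance.} Choose disjoint sets of coordinates $B_0,\dots,B_K$ with $|B_k|=d_k$, uniformly at random. With $B_{-1}=B_{K+1}=\emptyset$, let
\[
A_k=B_k\cup B_{k+1},\qquad-1\le k\le K .
\]
The sets $A_k$ with even $k$ partition $\bigcup_kB_k$, and so do those with odd $k$.

Fix disjoint groups of nodes $I_0,I_1$, each of size $\lfloor N/2\rfloor$. For $i\in I_{k\bmod2}$ and $j\in A_k$, set $s_{i,j}=\sigma_k$. Thus the two groups see the scales $\sigma_{k-1}$ and $\sigma_k$ on $B_k$. Set $G_j=\sigma_k$ on $B_k$, and $s_{i,j}=G_j=1/(2d)$ on the unused coordinates. If $N$ is odd, the remaining node has the same scales as $I_0$. By~\eqref{eq:basic}, $\|G\|_1\le1$ and A\ref{a:scales} holds.

Define
\[
h(x)=\frac1\delta\sum_{k=1}^K\mu_k\sum_{j\in B_k}\phi(x_j),\qquad
F(x)=\mu_0\sum_{j\in B_0}\phi\big(x_j+h(x)\big),\qquad
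\psi(x)=\sum_{k=1}^{K-1}(-1)^ka_k\sum_{j\in B_k}x_j .
\]
The nodes in $I_0$ hold $F+\psi$, those in $I_1$ hold $-\psi$, and the remaining node holds $0$. All use the oracle~\eqref{eq:oracle}. Then $f=\frac{\lfloor N/2\rfloor}NF$, and this factor is at least $1/3$.

We check that the problem belongs to $\mathcal P$. The functions $h$ and $F$ are convex, nonnegative and nondecreasing in every coordinate. As $F(-\mathbf 1)=0$, we may take $x^*=-\mathbf 1$ and $f^*=0$. By~\eqref{eq:small}, for $j\in B_k$,
\begin{equation}\label{eq:partials}
0\le\partial_jF\le\mu_k,\qquad|\partial_jf_i|\le\mu_k+|\partial_j\psi|\le\frac{\delta\sigma_{k-1}}2\le\frac{\delta s_{i,j}}2 .
\end{equation}
This gives A\ref{a:oracle}, the bound $f(0)-f^*\le1$, and $\|\nabla f_i-\nabla f\|_*\le\delta\le\zeta$.

For smoothness, restrict to a line with direction $v$. There $F$ is continuously differentiable and piecewise polynomial. Since $\mu_k/\delta\le G_j/4$ on $B_k$, the derivatives of $h$ along the line satisfy $|h'|\le\|v\|_G/4$ and $h''\le\|v\|_G^2/8$. Outside finitely many points,
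\[
F''\le\frac{\mu_0}2\sum_{j\in B_0}(v_j+h')^2+\mu_0d_0h''
\le\mu_0\sum_{j\in B_0}v_j^2+(h')^2+h''\le\|v\|_G^2 .
\]
For a convex function, this upper bound implies the Lipschitz condition in A\ref{a:smooth} \citep[Theorem 2.1.5]{nesterov2004}. The linear function $\psi$ does not affect it.

\vspace{0.1in}
\noindent\textbf{Removing the query points.} Define $g'_{t,i,j}$ by~\eqref{eq:oracle}, with the same $U_{t,i,j}$, but with $\partial_jF$ replaced by its upper bound $\mu_k$ for $j\in B_k$. Then $g_{t,i}\le g'_{t,i}$, wherever the method queries. Given the blocks, the variables $g'_{t,i,j}/s_{i,j}$ are independent signs, with means in $[-\frac12,\frac12]$ by~\eqref{eq:partials}.

Fix $\omega$ and a string $\pi\in\{0,1\}^b$, which need not be the realized transcript. Put
\[
c_{t,i}=\mathcal C_{t,i}(s_i,s_i^2,\dots,s_i^2,\pi,\omega),\qquad
X^\pi=-\frac1N\sum_{i,t}c_{t,i}\odot g'_{t,i}.
\]
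Since $g_{t,i}^2=s_i^2$ and the weights are nonnegative,
\begin{equation}\label{eq:coupling}
\hat x\ge X^\pi\quad\text{whenever the realized transcript equals }\pi .
\end{equation}
We study $X=X^\pi$ for this fixed string, without conditioning on the realized transcript.

For $0\le k<K$ and $j\in A_k$, define the summed learning rate
\[
H_j^k=\frac1N\sum_{i\in I_{k\bmod2}}\sum_{t=1}^Tc_{t,i,j}.
\]
Given the blocks, the coordinates of $X$ are independent. Their conditional means and variances satisfy
\begin{align}
\E X_j&=-\mu_0H_j^0,&&j\in B_0,\label{eq:mean0}\\
\E X_j&\ge a_k(H_j^{k-1}-H_j^k)-\mu_k\max(H_j^{k-1},H_j^k),&&j\in B_k,\ 0<k<K,\label{eq:meank}\\
\E X_j&=-\mu_KH_j^{K-1},\qquad\operatorname{Var}X_j\ge\frac{3\sigma_{K-1}^2(H_j^{K-1})^2}{4NT},&&j\in B_K.\label{eq:meanK}
\end{align}
In~\eqref{eq:meank}, the group $I_{(k-1)\bmod2}$ has linear coefficient $-a_k$, the other group has $+a_k$, and one of the two also contributes $\mu_k$. In~\eqref{eq:meanK}, we used that $K-1$ is even, and applied Cauchy--Schwarz to the at most $NT$ weights of $I_0$.

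\vspace{0.1in}
\noindent\textbf{Quantiles of the learning rates.} For $0\le k<K$, let
\[
p_k=\frac12-\frac14\sum_{l=1}^k\gamma_l\in\Big[\frac14,\frac12\Big],
\]
and let $\theta_k$ be the $\lceil p_k|A_k|\rceil$-th largest of the numbers $H^k_j$, $j\in A_k$. At least a fraction $p_k$ of $A_k$ has $H_j^k\ge\theta_k$, and at least a fraction $1-p_k$ has $H_j^k\le\theta_k$. For $0\le k\le K$, define
\[
S_k=\{j\in B_k:\ H_j^{k-1}\ge\theta_{k-1}\ \text{ and }\ H_j^k\le\theta_k\},
\]
omitting the first condition for $k=0$ and the second for $k=K$.

The numbers $H_j^k$ and $\theta_k$ are determined by the sets $A_l$ with $l\equiv k\pmod 2$. Given these sets, each of $B_k$ and $B_{k+1}$ is a uniformly random subset of $A_k$ of its prescribed size. This is where we use that the weights in~\eqref{eq:output} are local. We apply Hoeffding's inequality separately for each parity. Except with probability $2\exp(-\gamma_k^2d_k/128)$, the two conditions defining $S_k$, when present, hold on fractions of $B_k$ that are at least
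\[
p_{k-1}-\frac{\gamma_k}{16}\qquad\text{and}\qquad1-p_k-\frac{\gamma_k}{16},
\]
respectively. For $0<k<K$ we have $p_{k-1}-p_k=\gamma_k/4$, so these bounds imply $|S_k|\ge\gamma_kd_k/8$. For $k\in\{0,K\}$, the single condition gives the same conclusion.

Next let
\[
L_k=\Big\{j\in S_k:\ X_j\ge\E X_j+\tfrac1{10}\sqrt{\operatorname{Var}X_j}\Big\}.
\]
Given the blocks, $S_k$ is fixed. Lemma~\ref{lem:anti} and Hoeffding's inequality give $|L_k|\ge|S_k|/60$, except with probability $\exp(-|S_k|/1800)$. Therefore
\begin{equation}\label{eq:good}
|L_k|\ge\frac{\gamma_kd_k}{480}\qquad\text{for all }0\le k\le K,
\end{equation}
except with probability at most
\begin{equation}\label{eq:failure}
3\sum_{k=0}^K\exp\Big(-\frac{\gamma_k^2d_k}{14400}\Big)\le3\sum_{n=0}^\infty\exp\Big(-\frac{\ell\rho^{3n}}{14400Z^2}\Big).
\end{equation}
Here we used $\gamma_k\ge\rho^{-(K-k)}/Z$. Choose $C_0$ so that $\sum_n\exp(-C_0\rho^{3n}/(14400Z^2))\le1/6$. Since $\ell\ge C_0(b+1)$, the bound~\eqref{eq:failure} is at most $3\cdot6^{-(b+1)}\le2^{-b-1}$.

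\vspace{0.1in}
\noindent\textbf{Some block moves uphill.} We claim that there is an index $k\in\{1,\dots,K\}$ such that
\begin{equation}\label{eq:uphill}
X_j\ge\mu_k\theta_0/2\qquad\text{for all }j\in L_k .
\end{equation}
Note that $\prod_l(1-\gamma_l/2)\ge1/2$ by~\eqref{eq:basic}.

Suppose first that $\theta_k<(1-\gamma_k/2)\theta_{k-1}$ for some $0<k<K$, and take the smallest such $k$. Then $\theta_{k-1}\ge\theta_0/2$. For $j\in L_k$,
\[
H_j^k\le\theta_k\le(1-\gamma_k/2)\theta_{k-1}\le(1-\gamma_k/2)H_j^{k-1}.
\]
By~\eqref{eq:meank},
\[
X_j\ge\Big(\frac{a_k\gamma_k}2-\mu_k\Big)H_j^{k-1}=\mu_kH_j^{k-1}\ge\mu_k\theta_0/2 .
\]
If there is no such $k$, then $\theta_{K-1}\ge\theta_0/2$. For $j\in L_K$, \eqref{eq:meanK} and $\sqrt3/20>2/25$ give
\[
X_j\ge\Big(\frac{\sqrt3\,\sigma_{K-1}}{20\sqrt{NT}}-\mu_K\Big)H_j^{K-1}\ge\mu_KH_j^{K-1}\ge\mu_K\theta_0/2 .
\]
This proves the claim.

\vspace{0.1in}
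\noindent\textbf{Conclusion.} Suppose that~\eqref{eq:good} holds. By $\phi(y)\ge\max(y,0)$, \eqref{eq:uphill} and~\eqref{eq:large},
\[
h(X)\ge\frac{\mu_k}\delta\cdot\frac{\gamma_kd_k}{480}\cdot\frac{\mu_k\theta_0}2\ge\mu_0\theta_0 .
\]
For $j\in L_0$, \eqref{eq:mean0} gives $X_j\ge-\mu_0\theta_0$. Hence $X_j+h(X)\ge0$ for at least $\gamma_0d_0/480$ coordinates $j\in B_0$.

By a union bound, with probability at least $1/2$ this holds for all $2^b$ vectors $X^\pi$ simultaneously. By~\eqref{eq:coupling} and the monotonicity of $h$, it then holds for $\hat x$. Each such coordinate contributes at least $\mu_0/4$ to $F(\hat x)$ and has $\partial_jF(\hat x)\ge\mu_0/2$. It follows that
\[
\min\big\{f(\hat x)-f^*,\ \|\nabla f(\hat x)\|_1\big\}\ge\frac13\cdot\frac{\mu_0}4\cdot\frac{\gamma_0d_0}{480}\ge\frac{\nu\delta}{5760Z}\ge c\,\rate .
\]
The probability is over the blocks and the oracle, for every fixed $\omega$. Averaging over $\omega$, we find one choice of blocks for which the probability over $\omega$ and the oracle is at least $1/2$. \hfill$\square$

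\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}}\label{app:upper}

In Option~B we have $n_J\ge1$ and $\sum_J(n_J-1)\le k-1$. Write the numbers $n_J-1$ in unary, separate them by $k-1$ zeros, and pad with zeros. This takes $2(k-1)$ bits. In both options, unrolling the iteration gives the form~\eqref{eq:output}.

Both options have $r_i\ge G/\kappa$. By Lemma~\ref{lem:consensus}, $\frac1N\sum_i\|x_{t,i}-\bar x_t\|_G^2\le\Xi^2$. Define
\[
r=\Big(\frac1N\sum_i\frac1{r_i}\Big)^{-1},\qquad w_i=\frac r{r_i},\qquad
q_t=\frac1N\sum_iw_i\odot g_{t,i},\qquad D_t=\frac1N\sum_i\nabla f_i(x_{t,i}).
\]
Then $\bar x_{t+1}=\bar x_t-\alpha q_t/r$, $r\ge G/\kappa$, $0\le w_i\le\kappa\mathbf 1$ and $\bar w=\mathbf 1$. Also $\|r\|_1\le1$ in Option~L, and $\|r\|_1\le2\lceil d/k\rceil\le4d/k$ in Option~B. The bias is
\[
e_t:=\E_tq_t-D_t=\frac1N\sum_i(w_i-\mathbf 1)\odot\big(\nabla f_i(x_{t,i})-\nabla f(\bar x_t)\big).
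\]
It satisfies $\|e_t\|_*\le\chi$, where $\chi=\kappa(\zeta+\Xi)$ in Option~L and $\chi=0$ in Option~B.

Let $y_t=\bar x_t-x^*$ and $\Delta_t=f(\bar x_t)-f^*$. Convexity and smoothness of each $f_i$ give
\[
\langle\nabla f_i(x_{t,i}),y_t\rangle\ge f_i(\bar x_t)-f_i(x^*)-\tfrac12\|x_{t,i}-\bar x_t\|_G^2,
\]
so $\langle D_t,y_t\rangle\ge\Delta_t-\Xi^2/2$. By independence across nodes and $\|\nabla f(\bar x_t)\|_*^2\le2\Delta_t$,
\[
\E_t\|q_t\|_*^2\le\|D_t+e_t\|_*^2+\frac{\kappa^2}N\le6\Delta_t+3\Xi^2+3\chi^2+\frac{\kappa^2}N .
\]
Moreover, $2\alpha|\langle e_t,y_t\rangle|\le2\alpha\chi\sqrt\kappa\,\|y_t\|_r\le\|y_t\|_r^2/T+\kappa\alpha^2T\chi^2$. Insert these three bounds into
\[
\|y_{t+1}\|_r^2\le\|y_t\|_r^2-2\alpha\langle q_t,y_t\rangle+\kappa\alpha^2\|q_t\|_*^2 .
\]
Since $6\kappa\alpha\le1$, we obtain
\[
\E\|y_{t+1}\|_r^2\le\Big(1+\frac1T\Big)\E\|y_t\|_r^2-\alpha\E\Delta_t+V,\qquad
V=2\alpha\Xi^2+4\kappa\alpha^2T\chi^2+\frac{\kappa^3\alpha^2}N .
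\]
Multiply by $(1+1/T)^{-t}\in[\frac13,1]$ and sum over $t\le T$. As $\|y_1\|_r^2\le\|r\|_1$, this yields $\frac\alpha3\sum_t\E\Delta_t\le\|r\|_1+TV$. Jensen's inequality completes the proof of Theorem~\ref{thm:upper}. \hfill$\square$

\vspace{0.1in}
\noindent\textbf{Proof of Corollary~\ref{cor:minimax}:} The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound we use exact averaging, which Definition~\ref{def:method} permits. Since $T\ge N$, we have $1/T\le\rate\le2$.

If the minimum in~\eqref{eq:rate} equals $\zeta$, use Option~L with $\lambda=0$ and $\alpha=1/(6\kappa T\rate)$. Each term in Theorem~\ref{thm:upper} is then at most $C\rate$.

Otherwise, take the common vector $r$ of Option~B with $k=\min\{d,\lfloor b/2\rfloor+1\}$. It needs at most $b$ bits, and $\|r\|_1\le8NT\rate^2$. We run the accelerated method of \citet{lan2012} in the norm $\|\cdot\|_r$, and include its short analysis. With $\Lambda_t=t(t+1)/2$, $y_0=z_0=0$ and $\eta\le1/(2\kappa)$, all nodes query $x_t$, where
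\[
x_t=\frac{\Lambda_{t-1}y_{t-1}+tz_{t-1}}{\Lambda_t},\qquad z_t=z_{t-1}-\eta t\,\frac{\bar g_t}r,\qquad y_t=\frac{\Lambda_{t-1}y_{t-1}+tz_t}{\Lambda_t}.
\]
The output $y_T$ is a convex combination of the $z_t$, so it has the form~\eqref{eq:output}. The function $f$ is convex and $\kappa$-smooth in $\|\cdot\|_r$, and $y_t-x_t=t(z_t-z_{t-1})/\Lambda_t$. Hence
\[
\Lambda_t(f(y_t)-f^*)\le\Lambda_{t-1}(f(y_{t-1})-f^*)+t\langle\nabla f(x_t),z_t-x^*\rangle+\kappa\|z_t-z_{t-1}\|_r^2 .
\]
The inner product splits into two parts, which satisfy
\begin{align*}
t\langle\bar g_t,z_t-x^*\rangle&=\frac{\|z_{t-1}-x^*\|_r^2-\|z_t-x^*\|_r^2-\|z_t-z_{t-1}\|_r^2}{2\eta},\\
\E_t\big[t\langle\nabla f(x_t)-\bar g_t,z_t-x^*\rangle\big]&=\eta t^2\sum_j\frac{\E_t(\bar g_{t,j}-\partial_jf(x_t))^2}{r_j}\le\frac{\eta\kappa t^2}N .
\end{align*}
Summing over $t$ gives $\E f(y_T)-f^*\le\|r\|_1/(\eta T^2)+\eta\kappa T/N$. The choice $\eta=N\rate/(4\kappa T)\le1/(2\kappa)$ makes this at most $C\rate$. \hfill$\square$

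\section{Proof of Theorem~\ref{thm:nonconvex} and Its Corollaries}\label{app:nonconvex}

Let $w_k=(1-\beta_1)\beta_1^k$, so that $m_{t,i}=\sum_{k<t}w_kg_{t-k,i}$. By (i), $\|m_{t,i}/r_{t,i}\|_\infty\le M$. Sum the descent inequality for $f(\bar x_t)$ and regroup by the lag $k$. This gives
\begin{equation}\label{eq:descent}
\sum_{k=0}^{T-1}w_k\sum_{t=1}^{T-k}P_{t,k}\le\frac1\alpha+\frac{\alpha TM^2}2,\qquad
P_{t,k}:=\Big\langle\nabla f(\bar x_{t+k}),\frac1N\sum_i\frac{g_{t,i}}{r_{t+k,i}}\Big\rangle .
\end{equation}
Let $D_t=\E_t\bar g_t$. By A\ref{a:smooth} and Lemma~\ref{lem:consensus},
\begin{equation}\label{eq:drift}
\|\nabla f(\bar x_{t+k})-D_t\|_1\le\alpha M\Big(k+\frac1{1-\lambda}\Big).
\end{equation}

Following the decorrelation idea of \citet{ward2019}, we compare the denominators with $\tilde r_t=\E_t\hat r_t$. By (i) and (ii), $|D_t|\le M\tilde r_t$ and $\|\tilde r_t\|_1\le2$. The identity
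\[
\frac{g_{t,i}}{r_{t+k,i}}-\frac{g_{t,i}}{\tilde r_t}=\frac{g_{t,i}}{r_{t+k,i}}\odot\frac{\tilde r_t-r_{t+k,i}}{\tilde r_t}
\]
and~\eqref{eq:drift} therefore imply
\[
P_{t,k}\ge\Big\langle D_t,\frac{\bar g_t}{\tilde r_t}\Big\rangle-\alpha M^2\Big(k+\frac1{1-\lambda}\Big)-\frac{M^2}N\sum_i\|\tilde r_t-r_{t+k,i}\|_1 .
\]
The first term has conditional mean $\sum_jD_{t,j}^2/\tilde r_{t,j}\ge\|D_t\|_1^2/2$. For the last term, use
\[
|\tilde r_t-r_{t+k,i}|\le|\tilde r_t-\hat r_t|+(\hat r_{t+k}-\hat r_t)+|\hat r_{t+k}-r_{t+k,i}| .
\]
Both $\tilde r_t$ and $\hat r_t$ are at least $\hat r_{t-1}$, so $\E|\tilde r_t-\hat r_t|\le2\E(\hat r_t-\hat r_{t-1})$. Telescoping and (ii) give
\[
\sum_{t=1}^{T-k}\frac1N\sum_i\E\|\tilde r_t-r_{t+k,i}\|_1\le4+2k+\tau .
\]
Substitute into~\eqref{eq:descent}, using $\sum_kw_k\le1$ and $\sum_kkw_k\le1/(1-\beta_1)$:
\[
\frac12\sum_{t=1}^T(1-\beta_1^{T-t+1})\,\E\|D_t\|_1^2\le\frac1\alpha+\alpha TM^2\Big(\frac12+\Gamma\Big)+M^2(4+2\Gamma+\tau).
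\]
Both $D_t$ and $\nabla f(\bar x_t)$ have $\ell_1$ norm at most $1$. Hence $\sum_t\beta_1^{T-t+1}\|D_t\|_1^2\le\Gamma$, and~\eqref{eq:drift} gives $\|\nabla f(\bar x_t)\|_1^2\le\|D_t\|_1^2+2\alpha M\Gamma$. We conclude that
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|_1^2\le C\Big(\frac1{\alpha T}+\alpha M^2\Gamma+\frac{M^2(\Gamma+\tau)}T\Big).
\]
The stated value of $\alpha$ gives~\eqref{eq:nonconvex}. \hfill$\square$

\vspace{0.1in}
\noindent\textbf{Proof of Corollary~\ref{cor:ams}:} Let $\hat r_t=(\frac1N\sum_i\hat v_{t,i})^{1/2}$. This sequence is nondecreasing, and $\hat v_{t,i}\le\max(\epsilon\mathbf 1,G^2)$ gives $\|\hat r_T\|_1\le d\sqrt\epsilon+1\le2$. Unrolling~\eqref{eq:ams},
\[
u_{t,i}=\epsilon\mathbf 1+\sum_{p=1}^t\sum_l(W^{t-p+1})_{il}\,(\hat v_{p,l}-\hat v_{p-1,l}),
\]
and all the increments are nonnegative. Since $W\succeq0$, we have $W^n\succeq\frac1N\mathbf 1\mathbf 1^\top$, so $(W^n)_{ii}\ge1/N$ and $u_{t,i}\ge\hat v_{t,i}/N$. Also $\hat v_{t,i}\ge(1-\beta_2)g_{p,i}^2$ for $p\le t$. Together with $\bar g_t^2\le\frac1N\sum_ig_{t,i}^2$, these facts prove (i).

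For (ii), the bound $\sum_i|(W^n)_{il}-1/N|\le\sqrt N\lambda^n$ gives
\[
\frac1N\sum_i|r_{t,i}-\hat r_t|\le\frac1N\sum_i\frac{|u_{t,i}-\hat r_t^2|}{\hat r_t}
\le\sqrt N\sum_{p=1}^t\lambda^{t-p+1}\frac{\hat r_p^2-\hat r_{p-1}^2}{\hat r_t}
\le2\sqrt N\sum_{p=1}^t\lambda^{t-p+1}(\hat r_p-\hat r_{p-1}).
\]
The sum over iterations and coordinates is at most $4\sqrt N/(1-\lambda)$. \hfill$\square$

\vspace{0.1in}
\noindent\textbf{Proof of Corollary~\ref{cor:counter}:} Let $\hat r_t=\max_ir_{t,i}$, with $\hat r_t=\hat r_0$ for $t<0$. Condition (i) holds with $M=1$ by construction. The counters are nondecreasing and satisfy $1\le n_{t,i,j}\le\lceil dG_j\rceil$. Since $\sum_j(\lceil dG_j\rceil-1)\le d$, each node makes at most $d$ unit increases. For the same reason, $\|\hat r_T-\hat r_0\|_1\le1$ and $\|\hat r_T\|_1\le2$.

If $\tau$ is the diameter of the graph, every counter value reaches all nodes within $\tau$ iterations. Thus $\hat r_{t-\tau}\le r_{t,i}\le\hat r_t$, and the sum in (ii) is at most $\sum_t\|\hat r_t-\hat r_{t-\tau}\|_1\le\tau$. \hfill$\square$

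\begin{thebibliography}{99}\small

\bibitem[Bernstein et~al.(2018)]{bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. In \emph{ICML}, 2018.

\bibitem[Chen et~al.(2020)]{chen2020}
X.~Chen, X.~Li, and P.~Li. Toward communication efficient adaptive gradient method. In \emph{ACM-IMS Foundations of Data Science Conference}, 2020.

\bibitem[Chen et~al.(2021)]{chen2021}
X.~Chen, B.~Karimi, W.~Zhao, and P.~Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.

\bibitem[Cormode et~al.(2008)]{cormode2008}
G.~Cormode, S.~Muthukrishnan, and K.~Yi. Algorithms for distributed functional monitoring. In \emph{SODA}, 2008.

\bibitem[Drori and Shamir(2020)]{drori2020}
Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.

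\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Huang et~al.(2024)]{huang2024}
Y.~Huang, X.~Li, Y.~Shen, N.~He, and J.~Xu. Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. In \emph{NeurIPS}, 2024.

\bibitem[Iacob et~al.(2025)]{iacob2025}
A.~Iacob et~al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549, 2025.

\bibitem[Jiang et~al.(2024)]{jiang2024}
R.~Jiang, D.~Maladkar, and A.~Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

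\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Kuruzov et~al.(2024)]{kuruzov2024}
I.~Kuruzov, G.~Scutari, and A.~Gasnikov. Achieving linear convergence with parameter-free algorithms in decentralized optimization. In \emph{NeurIPS}, 2024.

\bibitem[Lan(2012)]{lan2012}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.

\bibitem[Levy and Duchi(2019)]{levy2019}
D.~Levy and J.~C. Duchi. Necessary and sufficient geometries for gradient methods. In \emph{NeurIPS}, 2019.

\bibitem[Lian et~al.(2017)]{lian2017}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

\bibitem[Liu et~al.(2026)]{liu2026}
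W.~Liu, A.~Panda, U.~Pandey, H.~Cook, G.~M. Slota, N.~Wang, J.~Chen, and Y.~Xu. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970, 2026.

\bibitem[Luo et~al.(2019)]{luo2019}
L.~Luo, Y.~Xiong, Y.~Liu, and X.~Sun. Adaptive gradient methods with dynamic bound of learning rate. In \emph{ICLR}, 2019.

\bibitem[Nazari et~al.(2019)]{nazari2019}
P.~Nazari, D.~A. Tarzanagh, and G.~Michailidis. DADAM: A consensus-based distributed adaptive gradient method for online optimization. arXiv:1901.09109, 2019.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Reddi et~al.(2021)]{reddi2021}
S.~J. Reddi et~al. Adaptive federated optimization. In \emph{ICLR}, 2021.

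\bibitem[Rubinstein(1989)]{rubinstein1989}
A.~Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review}, 79, 1989.

\bibitem[Wang et~al.(2020)]{wang2020}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.

\bibitem[Wang et~al.(2021)]{wang2021}
J.~Wang, Z.~Xu, Z.~Garrett, Z.~Charles, L.~Liu, and G.~Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

\bibitem[Ward et~al.(2019)]{ward2019}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Y.~Zhang et~al. Adam-mini: Use fewer learning rates to gain more. arXiv:2406.16793, 2024.

\end{thebibliography}

\end{document}
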